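# A Short Proof of the Logarithmic Bound for Single-Target Oblivious Routing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Harsha, Hayes, Narayanan, Räcke and Radhakrishnan studied fractional routing to a single target in an undirected network where the latency of each link is proportional to its load. They proved that if every source routes as though it were alone, the average latency is within a factor $O(\log n)$ of optimal, where $n$ is the number of nodes.

We give a short, elementary proof of this theorem, with the explicit factor $1+\ln k$ for $k$ sources. The potentials of any two sources define a flow from one source to the other. Summing this flow against the logarithm of the ratio of the potentials accounts exactly for a quantity that dominates their opposing traffic.

## 1 Introduction

In oblivious routing, each source commits to its routes before it knows anything about the other traffic in the network. The price of this commitment is measured by the *competitive ratio*: the worst case, over all demands, of the cost incurred divided by the cost of the best routing for those demands.

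The cost considered here is average latency. A link $e$ with load $\ell$ delays each unit of its traffic by $r_e\ell$, and so contributes $r_e\ell^2$ to the total latency. Total and average latency differ by a factor that depends only on the demands, so they give the same competitive ratio.

Harsha et al. [8] analyzed the *naïve* algorithm, in which each source uses the flow that would be cheapest in an otherwise empty network. Their main theorem gives a competitive ratio of $O(\log n)$ when all traffic has the same destination. Their concluding section states, without a separate proof, that $n$ can be replaced by the number of sources. We prove this stronger form with an explicit constant.

**Main Theorem.** *In any undirected $n$-node network with latencies proportional to loads, the naïve algorithm for fractional routing from $k$ sources to a single target has average latency at most $1+\ln k\le 1+\ln n$ times the optimum.*

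**Proof Techniques.** As in [8], we regard the naïve flows as electrical currents and expand the cost as a sum over pairs of sources. The difficulty lies in the edges that two currents cross in opposite directions. There the currents cancel in the optimum, but add up in the naïve routing.

The proof in [8] sorts these edges into geometric classes by the ratio of the two currents. It bounds the extreme classes separately and reduces the others to one class by rescaling. For that class it decomposes the sum of the currents into paths, extracts a circulation, and verifies a payment scheme by a case analysis.

We need none of these steps. Instead of the ratio of the currents, we look at the ratio of their *potentials* $\varphi_i,\varphi_j$. The expression
$$\frac{\varphi_i(v)\varphi_j(w)-\varphi_i(w)\varphi_j(v)}{r_e},\qquad e=(v,w),$$
is a flow from source $i$ to source $j$. On each edge, its product with the drop in $\ln(\varphi_i/\varphi_j)$ bounds the loss from opposing traffic. These products telescope to a term at each of the two sources, and Jensen's inequality finishes the proof.

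### 1.1 Related Work

The closest work is [8], which contains the only earlier proof of the $O(\log n)$ bound that we know. We take from it the electrical formulation and the plan of bounding each pair of sources in terms of their inner product and their individual costs.

Lawler and Narayanan [10], Kelner and Maymounkov [9], and Florescu et al. [5] bound the performance of electrical routing in terms of mixing time or expansion. For general graphs, Schild, Rao and Srivastava [12] bounded the spectral norm of the entrywise absolute transfer-current matrix by $O(\log^2 n)$. Gurel-Gurevich, Nachmias and Sachdeva [7] improved this to $2\ln n$ (we follow the statement in [6, Lemma 3]). Englert and Räcke [4] and Goranci et al. [6] obtain $O(\log n)$-competitive schemes for each $\ell_p$-norm of the loads. These results allow many targets, but they concern norms, whereas latency is the *square* of a norm. Applied to latency, the logarithmic bounds give $O(\log^2 n)$, which is weaker than the Main Theorem.

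Our tools are classical, and our contribution is their application to this problem. The flow above comes from Green's second identity; it is also the current of $\varphi_i/\varphi_j$ in the Doob transform of the network by $\varphi_j$. Identity (3.3) below is a form of the discrete Picone identity, and (3.4) is standard in the study of logarithmic Sobolev inequalities [2]. Energy estimates for the logarithm of a positive solution are familiar from the work of Moser [11], and a logarithmic estimate for a single current appears in [1, Section 5]. To our recollection, the proof in [7] also avoids geometric classes, by an entropy computation along the heat flow, and we credit it with that idea. Our proof does not rely on any of these results.

## 2 Definitions, electrical facts, result

Let $G=(V,E)$ be a connected undirected graph on $n$ vertices, with a target $t$ and resistances $r_e>0$. (Links of zero resistance cost nothing and may be contracted.) Fix an orientation $e=(v,w)$ of each edge. A negative amount of traffic on $e$ travels from $w$ to $v$.

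**Definition 2.1. (Flow, routing, cost)** *A flow of value $d$ from $x$ to $y\neq x$ is a function $g:E\to\mathbb R$ whose net outflow is $d$ at $x$, $-d$ at $y$, and zero elsewhere. Given demands $D_i\ge0$ for $i\ne t$, the sources are the vertices with $D_i>0$. A routing consists of a flow $g_i$ of value $D_i$ from $i$ to $t$ for each source $i$. Its cost is*
$$\sum_e r_e\Big(\sum_i|g_i[e]|\Big)^2,$$
*and $\mathrm{OPT}$ is the least cost of a routing.*

The indices $i,j$ always range over the sources. If $g$ is a flow of value $d$ from $x$ to $y$, and $h:V\to\mathbb R$ is any function, then collecting terms by vertex gives
$$\sum_{e=(v,w)}g[e]\,\big(h(v)-h(w)\big)=d\,\big(h(x)-h(y)\big).\tag{2.1}$$

**The naïve algorithm:** Source $i$ uses the flow $f_i$ of value $D_i$ from $i$ to $t$ that minimizes $\sum_e r_ef_i[e]^2$. This is $D_i$ times a fixed unit flow, so the algorithm is oblivious. Its cost is
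$$\text{NAÏVE}=\sum_{i,j}\sum_e r_e\,|f_i[e]f_j[e]|.$$
We compare this with the same sum without absolute values. Put
$$X_{ij}=\sum_e r_e\,f_i[e]f_j[e],\qquad X=\sum_{i,j}X_{ij}.$$

**Electrical facts:** The next two facts are textbook material [3]. We include proofs for completeness.

**Fact 2.2. (Potentials)** *There is a function $\varphi_i:V\to\mathbb R$ with $\varphi_i(t)=0$ such that $r_ef_i[e]=\varphi_i(v)-\varphi_i(w)$ for every edge $e=(v,w)$. If $G-t$ is connected, then $\varphi_i(v)>0$ for all $v\ne t$.*

*Proof.* Pushing flow around a cycle, in either direction, cannot improve $f_i$. So the signed sum of $r_ef_i[e]$ around every cycle is zero, and $\varphi_i$ exists.

At $v\neq t$ the net outflow of $f_i$ is nonnegative. Thus $\varphi_i(v)$ is at least the average of its neighbors' potentials, weighted by $1/r_e$, and strictly greater when $v=i$. If $G-t$ is connected, a minimum at some $v\ne t$ would therefore spread from neighbor to neighbor until it reached $i$, a contradiction. Hence the minimum is attained only at $t$. □

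Applying (2.1) to $f_i$ and $\varphi_j$, and then exchanging $i$ and $j$, we get
$$X_{ij}=D_i\,\varphi_j(i)=D_j\,\varphi_i(j).\tag{2.2}$$

**Fact 2.3. (Thomson's principle)** $X\le\mathrm{OPT}$.

*Proof.* Take any routing $(g_i)$, and let $g=\sum_i g_i$ and $f=\sum_i f_i$. By (2.1), $\sum_e r_eg_i[e]f_j[e]=D_i\varphi_j(i)=X_{ij}$. So the cost of the routing is at least
$$\sum_e r_e\,g[e]^2\ \ge\ \sum_e r_e\big(2g[e]f[e]-f[e]^2\big)=2X-X=X.\qquad\square$$

In this notation, the Main Theorem reads as follows.

**Theorem 2.4.** *For every network as above and all demands with $k\ge1$ sources and common target $t$,*
$$\text{NAÏVE}\le(1+\ln k)\cdot\mathrm{OPT}.$$

## 3 Naïve isn't hard to analyze

We may assume that $G-t$ is connected. Otherwise, each component of $G-t$ forms a subnetwork together with $t$. Any part of a source's flow outside its own subnetwork can be discarded, so both NAÏVE and OPT are sums over the subnetworks, and we treat these one at a time.

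All potentials are now positive away from $t$, and every $X_{ij}$ is positive by (2.2). The following lemma bounds the effect of the absolute values on one pair of sources.

**Lemma 3.1.** *If $G-t$ is connected, then for all sources $i,j$,*
$$\sum_e r_e\,|f_i[e]f_j[e]|\ \le\ X_{ij}+\frac{X_{ij}}2\left(\ln\frac{X_{ii}}{X_{ij}}+\ln\frac{X_{jj}}{X_{ij}}\right).$$

We first deduce the theorem.

*Proof of Theorem 2.4.* Sum the lemma over all ordered pairs $(i,j)$. By symmetry, the two logarithms contribute equally. Jensen's inequality with the weights $X_{ij}/X$ then gives
$$\frac{\text{NAÏVE}}{X}\ \le\ 1+\sum_{i,j}\frac{X_{ij}}X\ln\frac{X_{ii}}{X_{ij}}\ \le\ 1+\ln\frac{k\sum_iX_{ii}}{X}\ \le\ 1+\ln k.$$
The last step holds because all $X_{ij}$ are positive. Finally, $X\le\mathrm{OPT}$ by Fact 2.3. □

*Proof of Lemma 3.1.* For $i=j$ the two sides are equal, so let $i\ne j$. For an edge $e=(v,w)$, write
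$$a=\varphi_i(v),\quad a'=\varphi_i(w),\quad b=\varphi_j(v),\quad b'=\varphi_j(w).$$

**A flow between the two sources.** Define
$$W[e]=\frac{ab'-a'b}{r_e}=b\,f_i[e]-a\,f_j[e]=b'f_i[e]-a'f_j[e].$$
The last two expressions say that $W$ agrees with $\varphi_j(x)f_i-\varphi_i(x)f_j$ on all edges at any vertex $x$. By (2.2), the net outflow of $W$ is therefore $X_{ij}$ at $i$ and $-X_{ij}$ at $j$. It is zero elsewhere, including at $t$, where both potentials vanish. So $W$ is a flow of value $X_{ij}$ from $i$ to $j$.

Let $h=\ln(\varphi_i/\varphi_j)$ away from $t$, and set $h(t)=0$. By (2.1) and (2.2),
$$\sum_{e=(v,w)}W[e]\big(h(v)-h(w)\big)=X_{ij}\big(h(i)-h(j)\big)=X_{ij}\left(\ln\frac{X_{ii}}{X_{ij}}+\ln\frac{X_{jj}}{X_{ij}}\right).\tag{3.1}$$
The lemma follows by summing over the edges once we show that
$$r_e|f_i[e]f_j[e]|\ \le\ r_ef_i[e]f_j[e]+\tfrac12\,W[e]\big(h(v)-h(w)\big).\tag{3.2}$$

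**Proof of (3.2).** On an edge at $t$, both currents run into $t$ and $W[e]=0$, so equality holds. On any other edge, put $A=ab'>0$ and $B=a'b>0$. Then
$$r_e^2f_i[e]f_j[e]=(a-a')(b-b')=\big(\sqrt{ab}-\sqrt{a'b'}\big)^2-\big(\sqrt A-\sqrt B\big)^2.\tag{3.3}$$
Taking the absolute value increases this difference by at most twice the second square. By Cauchy–Schwarz,
$$2\big(\sqrt A-\sqrt B\big)^2=\frac12\left(\int_B^A\frac{dz}{\sqrt z}\right)^2\le\frac12\,(A-B)\ln\frac AB.\tag{3.4}$$
Since $A-B=r_eW[e]$ and $\ln(A/B)=h(v)-h(w)$, dividing by $r_e$ gives (3.2). □

## 4 Conclusions

We have shown that, for a single target and latencies proportional to loads, the naïve algorithm is $(1+\ln k)$-competitive. The common target matters because it makes all the potentials vanish at the same vertex and keeps them nonnegative.

The bound is of the right order. For $k$ a power of two, the hypercube instance of [8, Section 4] has ratio at least $\frac29\log_2k$. The best coefficient of $\ln k$ for the naïve algorithm thus lies between $2/(9\ln2)\approx0.32$ and $1$, and it would be interesting to determine it.

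Our argument does not narrow the gap to the $\Omega(\sqrt{\log n})$ lower bound of [8] for arbitrary oblivious algorithms. Can some other single-target scheme achieve a ratio of $o(\log n)$?
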